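# Heywood cases of the alternating minimization algorithm for Factor Analysis with too many factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization algorithm for Factor Analysis is studied when its input is a sample covariance matrix and the prescribed rank exceeds the true number of factors. We show that each superfluous factor attaches itself to one variable and then drifts very slowly. The direction of the drift decides whether the estimated idiosyncratic variance of that variable ends at zero (a Heywood case). With $n$ variables, $N$ observations and one superfluous factor, we obtain an explicit asymptotic formula for the probability of this event. It *increases* with the sample size, from $0$ to $1/2$, and the transition occurs at $N\asymp n^2$. The time scale of the drift is $\min\{N^2/n^2,N^{3/2}/n\}$ iterations. A count of Heywood local minima and an initialization that avoids them are also given.

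## 1 Introduction

Fitted factor models in which some idiosyncratic variance vanishes, known as Heywood cases, are an old difficulty of Factor Analysis, see [7], [14]. Extracting too many factors is one of their recognized causes, but the quantitative evidence comes from simulations [2].

Ciccone, Ferrante and Zorzi [1] fit a low rank plus diagonal model by an alternating minimization algorithm with random initialization. Their simulations use the true rank and show very fast convergence. For an unknown rank they suggest increasing it until the residue is small. It is then natural to ask what the algorithm does once the true rank has been passed.

In this work we show that more data make it slower, and more likely to fail. Let $\Psi$ be the true idiosyncratic covariance and $\Phi$ the standard normal distribution function. With one superfluous factor, under the conditions of Proposition 4.1, the algorithm ends in a Heywood case with probability $p_n+o(1)$, where

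$$p_n:=\Phi\Big(-\sqrt{\frac2N}\;\frac{\operatorname{tr}\Psi}{\|\Psi\|}\Big).\tag{1}$$

With $m$ superfluous factors the probability is at least $1-(1-p_n)^m-o(1)$.

Section 2 reviews the literature and states the problem. Section 3 treats a fixed number of variables, for which the iterates follow a cube-root law. Section 4 contains the analysis in large dimension and the proof of (1). Finally, Section 5 interprets the result in terms of local minima and discusses the initialization.

### 1.1 Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral (or Euclidean), Frobenius and nuclear norms, and $\|\cdot\|_\infty$ is the maximum norm of a vector. We write $\operatorname{dg}M$ for the diagonal part of $M$, $M^+$ for its pseudoinverse, and $e_j$ for the canonical vectors. The minimum of two diagonal matrices is entrywise. The set $\mathcal L_{n,r}$ consists of the positive semidefinite matrices of size $n$ and rank at most $r$, and $\mathcal D_n$ of the positive semidefinite diagonal ones. Positive constants $c,C$ may change from line to line.

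## 2 Preliminaries on Overfactoring and Problem Definition

Let $y=Ax+z$, where $A\in\mathbb R^{n\times q}$ has rank $q\ge1$, and $x\sim\mathcal N(0,I_q)$ and $z\sim\mathcal N(0,\Psi)$ are independent, with $\Psi=\operatorname{diag}(\psi_j)\succ0$. The covariance of $y$ is $\Sigma=AA^\top+\Psi$. From $N$ independent observations we form $\hat\Sigma=N^{-1}\sum_s y_sy_s^\top$. The minimum residual problem is

$$\min_{L\in\mathcal L_{n,r},\,D\in\mathcal D_n}\|\hat\Sigma-L-D\|_F^2,\tag{2}$$

and the algorithm of [1], a form of iterated principal factoring, is

$$L_k=P_{\mathcal L_{n,r}}(\hat\Sigma-D_{k-1}),\qquad D_k=P_{\mathcal D_n}(\hat\Sigma-L_k).\tag{3}$$

The first projection keeps the positive parts of the $r$ largest eigenvalues, with ties broken arbitrarily. The second keeps the positive parts of the diagonal entries.

We take $r=q+m$ with $m\ge1$. The decomposition of $\Sigma$ is then not unique, because

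$$\Sigma=(AA^\top+te_ie_i^\top)+(\Psi-te_ie_i^\top),\qquad 0\le t\le\psi_i .$$

This is classical, see [13], [6], and van Driel [14] listed non-identifiability among the causes of Heywood cases. It does not tell us toward which end of the segment an algorithm moves, or how fast.

The contraction results for (3) without the sign constraint on $D$, in [16] and [15], assume the true rank. For an excessive rank there are results on likelihood ratio tests [4] and on principal components [11], and penalization can prevent Heywood cases [10]. We know of no earlier formula for their probability under overfactoring.

Write $d_k(j):=[D_k]_{jj}$, run (3) without a stopping rule, and set

$$\mathcal H:=\{j:\ d_k(j)=0\text{ for all sufficiently large }k\}.$$

Our problem is to find the law of $\mathcal H$ and the time scale of the iteration. We use resolvent expansions [8] and the familiar separation into a fast contraction and a slow motion along a manifold of equilibria [5].

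It is convenient to split $\hat\Sigma=\Lambda+W+\Psi'$, with $\Psi'$ diagonal, and to define

$$\Delta_k:=\Psi'-D_k,\qquad M(\Delta):=\Lambda+W+\Delta,\qquad R(\Delta):=M(\Delta)-P_{\mathcal L_{n,r}}(M(\Delta)).$$

For any such splitting, (3) becomes

$$\Delta_{k+1}=\min\{\Delta_k-\operatorname{dg}R(\Delta_k),\ \Psi'\}.\tag{4}$$

Since each half step minimizes the cost, $\|R(\Delta_k)\|_F$ is non-increasing.

## 3 The Algorithm in Fixed Dimension

We start with a standard perturbation result.

**Lemma 3.1.** *Let $K\succeq0$ have rank $s\le r$ and positive eigenvalues at least $\sigma$. Let $Q$ be the orthogonal projector onto its kernel, and let $X$ be symmetric. The residue $K+X-P_{\mathcal L_{n,r}}(K+X)$ has norm at most $\|X\|$. If $\|X\|\le\sigma/4$, the spectral projector $\Pi$ of the $n-s$ smallest eigenvalues of $K+X$ satisfies*

$$\Pi=Q-K^+XQ-QXK^++O(\|X\|^2/\sigma^2),\qquad (K+X)\Pi=QXQ+O(\|X\|^2/\sigma),$$

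*with absolute constants. If moreover $s=r$, the residue is $(K+X)\Pi$.*

*Proof.* The claims on the residue follow from Weyl's inequalities. For the expansions, integrate $(z-K-X)^{-1}$ and $z(z-K-X)^{-1}$ over $|z|=\sigma/2$. The Neumann series in $X$ has ratio at most $1/2$, and its first two terms are evaluated from $(z-K)^{-1}=Q/z-K^++O(z)$. $\square$

In this section $n$ is fixed, $m=1$ and $N\to\infty$. Fix an index $i$. Let $Q$ project onto the orthogonal complement of $V:=\operatorname{range}A+\mathbb Re_i$, and let $\mathbf Y$ be the space of diagonal matrices with zero $i$-th entry. We assume:

- **(B1)** $e_i\notin\operatorname{range}A$, and $QYQ\ne0$ for every nonzero $Y\in\mathbf Y$.
- **(B2)** $(n-r)(n-r+1)\ge2n$.
- **(B3)** When (3) is applied to $\Sigma$ from $D_0$, the $r$-th and $(r+1)$-th eigenvalues are distinct at each step, and $D_k\to\Psi-t_*e_ie_i^\top$ with $t_*>0$.

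Condition (B1) is the tangent space condition of [1, Proposition 5.1] for the model without variable $i$. Condition (B2) says that $r$ does not exceed the Ledermann bound.

The map $\mathcal A(Y):=\operatorname{dg}(QYQ)$ is self-adjoint on $\mathbf Y$, and $\langle Y,\mathcal AY\rangle=\|QYQ\|_F^2$. By (B1) its spectrum lies in $(0,1]$. Let $b\in V$ be determined by $A^\top b=0$ and $b_i=1$. For symmetric $E$ we define the cubic form

$$\gamma(E):=b^\top\tilde EQ\tilde EQ\tilde Eb,\qquad \tilde E:=E+Y(E),\qquad Y(E):=-\mathcal A^{-1}\operatorname{dg}(QEQ).$$

**Proposition 3.1.** *Under (B1)–(B3), $\gamma_N:=\gamma(\sqrt N(\hat\Sigma-\Sigma))$ converges in law to a symmetric random variable without atoms. For all $s,\delta>0$, on the event $t_*^3-3s\gamma_N\ge\delta$,*

$$D_{\lfloor sN^{3/2}\rfloor}=\Psi-\min\{\psi_i,(t_*^3-3s\gamma_N)^{1/3}\}\,e_ie_i^\top+o_P(1).$$

*Moreover $\Pr(\gamma_N<0,\ i\notin\mathcal H)\to0$, so that $\liminf_N\Pr(i\in\mathcal H)\ge1/2$.*

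*Proof.* By (B2) there is a nonzero symmetric $B=QBQ$ with zero diagonal. Choose $v=Qv$ with $v^\top Bv\neq0$. Then $\gamma(B+ve_i^\top+e_iv^\top)=v^\top Bv$, so $\gamma$ is a nonzero odd polynomial. Since $\sqrt N(\hat\Sigma-\Sigma)$ has a nondegenerate centered Gaussian limit, the first claim follows.

Use (4) with $\Lambda=AA^\top$, $\Psi'=\Psi$ and $W=E:=\hat\Sigma-\Sigma$. We may work on the event $\|E\|\le\epsilon:=CN^{-1/2}$, with $C$ large. Write

$$\Delta_k=t_ke_ie_i^\top+Y(E)+Z_k,\qquad Z_k\in\mathbf Y.$$

By (B3) each iterate is continuous in the input at $\Sigma$. Hence $t_k\to t_*$ and $Z_k\to0$ in probability along some sequence $k=k_N\le\log N$.

While $t_k$ is bounded away from zero and $Z_k$ is small, apply Lemma 3.1 with $K=\Lambda+t_ke_ie_i^\top$ and $X=\tilde E+Z_k$. We have $K^+e_i=b/t_k$, $Qe_i=0$ and $R_{ii}=(\Pi e_i)^\top R\,\Pi e_i$. Therefore

$$Z_{k+1}=(I-\mathcal A)Z_k+O(\|Z_k\|^2+\epsilon^2),\qquad R_{ii}=t_k^{-2}\,b^\top XQXQXb+O(\|X\|^4).\tag{5}$$

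Thus $\|Z_k\|_F$ decays geometrically until it is $O(\epsilon^2)$, and then remains so. This takes $O(\log N)$ steps. During them $|t_{k+1}-t_k|=O(\|Z_k\|)$, so $t_k$ moves by $o_P(1)$ in total. Afterwards $R_{ii}=\gamma(E)/t_k^2+O(N^{-2})$, and hence

$$t_{k+1}^3=\min\{\psi_i^3,\ t_k^3-3\gamma_NN^{-3/2}+O(N^{-2})\}.$$

Over $sN^{3/2}$ steps the errors add up to $O(N^{-1/2})$, which gives the formula. If $\gamma_N\le-\delta$, then $t_k$ reaches $\psi_i$ and stays there. Letting $\delta\to0$ proves the last claim. $\square$

**Remark 1.** With $E=0$, (5) shows that (B3) holds, with linear convergence, for all $D_0\in\mathcal D_n$ near $\Psi-te_ie_i^\top$, $0<t\le\psi_i$. The slow phase is therefore invisible in such experiments with an exact covariance matrix.

## 4 Convergence analysis in large dimension

We now let $n\to\infty$ and assume:

- **(A1)** $q$ and $m$ are fixed, and $N/n\to\infty$.
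- **(A2)** $c\le\psi_j\le C$, the rows of $A$ have norm at most $C$, and $A^\top A\succeq cnI$.

Let $D_0\in\mathcal D_n$ be deterministic and bounded. Let $\mathcal I$ index the $m$ largest of the numbers $\psi_j-d_0(j)$, and let $t_*$ be the smallest of these $m$. For $j\notin\mathcal I$ put $g_j:=t_*-\psi_j+d_0(j)$, and let $g:=\min_{j\notin\mathcal I} g_j$. Our condition on the initialization is:

- **(A3)** $t_*=\|\Psi\|-o(1)$, $\ ng\to\infty$, and $\sum_{j\notin\mathcal I}1/g_j=o(gN)$.

Section 4.1 verifies (A3) for a uniformly random initialization. We set $s_1:=\operatorname{tr}\Psi$, $s_2:=\operatorname{tr}\Psi^2$ and

$$\omega:=\sqrt{\frac nN},\quad\varepsilon:=\sqrt{\frac{\log n}{n}},\quad\bar\psi:=\frac{s_2}{s_1},\quad\kappa_j:=\frac{\psi_js_1^2}{N^2}\asymp\omega^4,\quad\theta:=\frac{\sqrt{2N}s_2}{s_1^2}\asymp\frac{\sqrt N}{n}.$$

All estimates below hold with probability tending to one (w.h.p.). The implied constants and null sequences are deterministic, and uniform in $k$ and $j$.

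Let $F$ and $Z$ collect the samples of $x$ and $z$, and put $V=F^\top(FF^\top)^{-1/2}$. Then $\hat\Sigma=\Lambda+S$, where

$$\Lambda:=\hat A\hat A^\top,\qquad\hat A:=A(FF^\top/N)^{1/2}+N^{-1/2}ZV,\qquad S:=N^{-1}Z(I-VV^\top)Z^\top .$$

The matrix $NS$ is Wishart with scale $\Psi$ and $N-q$ degrees of freedom, and is independent of $\Lambda$. The rows of $N^{-1/2}ZV$ are $O(\omega\varepsilon)$, so $\hat A$ also satisfies (A2). The standard bound on the extreme singular values of a Gaussian matrix [3] gives $\|S-\Psi\|=O(\omega)$. We use (4) with

$$\Psi'=\hat\Psi:=\operatorname{dg}S,\qquad W:=S-\hat\Psi.$$

Thus $W$ has zero diagonal and $\|W\|=O(\omega)$.

**Lemma 4.1.** *For $|J|\le m+1$ let $P_J$ project onto $\operatorname{range}\Lambda+\operatorname{span}\{e_j:j\in J\}$. Then:*

*(a) $P_J$ has rank $q+|J|$, and $\|P_Je_l\|=O(n^{-1/2})$ for $l\notin J$.*

*(b) If $0<t\le C$, $\Delta\succeq-tI$ is diagonal and $\Delta_{jj}\ge t$ on $J$, then $x^\top(\Lambda+\Delta)x\ge t\|x\|^2/2$ on the range of $P_J$.*

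*Proof.* Let $\hat A_J$ be $\hat A$ with the rows in $J$ set to zero, so that $\hat A_J^\top\hat A_J\succeq cnI$. The range of $P_J$ is the orthogonal sum of $\operatorname{range}\hat A_J$ and the coordinate space of $J$. This gives (a).

For (b), let $x'$ be the component of a unit vector $x$ in $\operatorname{range}\hat A_J$. If $\|x'\|\le1/2$, then $x^\top\Delta x\ge t/2$. Otherwise $\|\hat A^\top x\|\ge c\sqrt n-C$, and $x^\top\Lambda x\ge2t$. $\square$

Next we describe the noise. Let $w_j:=We_j$, let $W_j$ and $S_j$ be $W$ and $S$ with row and column $j$ set to zero, and put $\mu_\ell(j):=w_j^\top W_j^\ell w_j$.

**Lemma 4.2.** *The following hold.*

*(a) For all $j$ and $\ell\ge0$, $\ \|W_j^\ell w_j\|_\infty+\|P_\emptyset W_j^\ell w_j\|\le C(\ell+1)\|W\|^\ell\omega\varepsilon$.*

*(b) For all $j$, $\ \mu_1(j)=O(\omega^4+\omega^3\varepsilon)$ and $2\mu_2(j)-\mu_0(j)^2=\kappa_j(2\bar\psi-\psi_j+o(1))$.*

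*(c) For any deterministic set $\mathcal I$ of $m$ indices, $\mu_1(i)=\kappa_i(1+\theta\xi_i+o(1))$, where $(\xi_i)_{i\in\mathcal I}$ converges in law to $\mathcal N(0,I_m)$.*

*Proof.* Given $S_j$ and $\Lambda$, the vector $w_j$ has law $\mathcal N(0,\psi_jS_j/N)$. Each component of $W_j^\ell w_j$, along a canonical vector or a unit vector of $\operatorname{range}\Lambda$, therefore has standard deviation $O(\|W_j\|^\ell N^{-1/2})$. It exceeds $4(\ell+1)\sqrt{\log n}$ standard deviations with probability at most $2n^{-8(\ell+1)^2}$. A union bound gives (a).

The Hanson–Wright inequality [12] states that, for standard Gaussian $u$ and symmetric $B$,

$$|u^\top Bu-\operatorname{tr}B|\le C(\|B\|_F\sqrt a+\|B\|a)$$

with probability at least $1-2e^{-a}$. Taking $a=2\log n$ gives

$$\mu_\ell(j)=\psi_jN^{-1}\operatorname{tr}(W_j^\ell S_j)+O(\omega^{\ell+2}\varepsilon),\qquad\ell=0,1,2.$$

For $a\ne b$ we have $\mathbb EW_{ab}^2=\psi_a\psi_b(N-q)/N^2$ and $\mathbb EW_{ab}^4=O(N^{-2})$. Entries with disjoint index pairs are independent. By Chebyshev's inequality,

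$$\operatorname{tr}W^2\sim s_1^2/N,\qquad\operatorname{tr}(W^2\Psi)\sim s_1s_2/N,\qquad\operatorname{tr}\big((W\Psi)^2\big)\sim s_2^2/N.$$

These equivalences persist if $\Psi$ is replaced by $S$, or if boundedly many rows and columns are deleted. Since $\operatorname{tr}(W_jS_j)=\operatorname{tr}W_j^2$, (b) follows.

In $\mu_1(i)=\sum_{a,b}W_{ia}W_{ab}W_{bi}$, the terms with $a$ or $b$ in $\mathcal I$ contribute $O(\omega^3\varepsilon^2)=o(\kappa_i\theta)$, by (a). Condition on the block $S'$ of $S$ outside $\mathcal I$, and let $W'$ be its off-diagonal part. The remaining sums, one for each $i\in\mathcal I$, are independent Gaussian quadratic forms. Their means and variances are

$$\psi_iN^{-1}\operatorname{tr}(W'S')\sim\kappa_i,\qquad2\psi_i^2N^{-2}\operatorname{tr}\big((W'S')^2\big)\sim\kappa_i^2\theta^2.$$

Their eigenvalues are $O(\omega/N)=O(n^{-1/2}\kappa_i\theta)$, so Lyapunov's central limit theorem gives (c). $\square$

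We now follow the iteration. In one step the superfluous factors attach themselves to $\mathcal I$.

**Lemma 4.3.** *Let $\nu_l,u_l$ be the eigenvalues, in decreasing order, and orthonormal eigenvectors of $M(\Delta)$. For bounded $\Delta$,*

$$\Delta-\operatorname{dg}R(\Delta)=\operatorname{dg}\sum_{l=q+1}^r\max\{\nu_l,0\}\,u_lu_l^\top+O(\omega+1/n).\tag{6}$$

*Under (A3), $\ \|\Delta_1-t_*\sum_{i\in\mathcal I}e_ie_i^\top\|=o(1)$.*

*Proof.* The left side of (6) is $\operatorname{dg}(P_{\mathcal L_{n,r}}(M)-\Lambda)$. Apply Lemma 3.1 with $K=\Lambda$ and $X=\Delta+W$. The first $q$ spectral terms of $M$ add up to $\Lambda+X-QXQ+O(1/n)$. By Lemma 4.1(a), $\operatorname{dg}(\Delta-Q\Delta Q)=O(1/n)$. This proves (6).

Let $\Gamma$ be diagonal, with entries $g_j$ outside $\mathcal I$ and $g$ on $\mathcal I$, and let $\Gamma'$ be its part outside $\mathcal I$. With $E:=S-\Psi$,

$$M(\Delta_0)-t_*I=\Lambda+B-\Gamma'+E,$$

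where $B\succeq0$ is diagonal, supported on $\mathcal I$, and $\|B\|=o(1)$.

By [9], the sample covariance of $N$ vectors with law $\mathcal N(0,G)$ has expected spectral error $O(\sqrt{\|G\|\operatorname{tr}G/N}+\operatorname{tr}G/N)$. For $G=\Gamma^{-1}\Psi$ we have $\|G\|=O(1/g)$ and $\operatorname{tr}G=o(gN)$. Hence

$$\eta:=\|\Gamma^{-1/2}E\Gamma^{-1/2}\|=o(1).$$

A unit vector in the range of $P_{\mathcal I}$ can be written $x=y+(I-P_\emptyset)\alpha$, with $y\in\operatorname{range}\Lambda$ and $\alpha$ bounded and supported on $\mathcal I$. Then $x^\top\Gamma'x\le C(\|y\|^2+1/n)$, so

$$x^\top(M-t_*I)x\ge cn\|y\|^2-2x^\top\Gamma'x-\eta g\ge-o(g).$$

Together with Weyl's inequality, this gives $t_*-o(g)\le\nu_l\le t_*+o(1)$ for $q<l\le r$.

Fix such an $l$. Put $u=u_l$ and $\delta=\nu_l-t_*$, let $u'$ be the part of $u$ outside $\mathcal I$, and set

$$a:=u'^\top(\delta I+\Gamma)u'\ge\tfrac12u'^\top\Gamma u'.$$

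The eigenvalue equation is $\Lambda u=(\delta I-B+\Gamma'-E)u$. Multiplying it by $P_\emptyset$ gives $\|\Lambda u\|=O(\sqrt{a+g})$. In particular $\|P_\emptyset u\|=O(1/n)$, and so $\|P_\emptyset u'\|=O(n^{-1/2})$. Multiplying it by $u'^\top$ gives

$$a=u'^\top\Lambda u+u'^\top Eu\le Cn^{-1/2}\sqrt{a+g}+\eta(2a+g)=o(a+g).$$

Hence $\|u'\|^2\le2a/g=o(1)$. The $m$ orthonormal vectors $u_l$ thus span the coordinate space of $\mathcal I$ up to $o(1)$, and (6) concludes the proof. $\square$

Let $T(\Delta)$ be obtained from $\Delta$ by keeping its $m$ largest entries, where positive, and setting the others to zero. Put $\rho(\Delta):=\|\Delta-T(\Delta)\|$. We call $\Delta\preceq\hat\Psi$ *sparse* if $\|\Delta-T(\Delta)\|_1=O(\omega)$. The iterates soon become sparse, and remain so forever.

**Lemma 4.4.** *Suppose that $\Delta_1\preceq\hat\Psi$ and $\|\Delta_1-T_*\|=o(1)$, where $T_*$ is diagonal with exactly $m$ nonzero entries, all in $[c,C]$. There is $k_0=O(\log(1/\omega))$ such that $\|\Delta_k-T_*\|=o(1)$ for $1\le k\le k_0$. For all $k\ge k_0$, $\Delta_k$ is sparse and $\|\Delta_{k+1}-\Delta_k\|=O(\omega)$. The last sentence also holds, with $k_0=2$, if instead $\|\Delta_1\|=O(\omega)$.*

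*Proof.* Write $\Delta_k=T_k+Y_k$, where $T_k$ is the part on the support of $T_*$. Lemma 3.1, with $K=\Lambda+T_k$, and Lemma 4.1 give

$$\|Y_{k+1}\|=o(\|Y_k\|+\omega),\qquad\|T_{k+1}-T_k\|\le\|Y_k\|+\|W\|.$$

So $\|Y_k\|$ is at least halved at each step until it is below $\omega$, while $T_k$ moves by $O(\|Y_1\|)$ in total. Let $k_0-1$ be the first index with $\|Y_k\|\le\omega$. In both cases of the statement, $\rho(\Delta_{k_0-1})=O(\omega)$.

Consider any iterate $\Delta=\Delta_k$, with $T=T(\Delta)$, $\rho=\rho(\Delta)$ and $L=L_{k+1}$. Put $X=W+\Delta-T$. By Lemma 3.1, $\|R\|\le\|X\|\le\rho+\|W\|$. The matrix $L-\Lambda-T=X-R$ has rank at most $2r$, and its diagonal is $\Delta-\operatorname{dg}R-T$. Since $T\preceq\hat\Psi$,

$$\|\Delta_{k+1}-T(\Delta_{k+1})\|_1\le\|\Delta_{k+1}-T\|_1\le\|L-\Lambda-T\|_1\le4r(\rho+\|W\|).\tag{7}$$

It therefore suffices to show that $\rho(\Delta_k)=O(\omega)$ for all $k\geq k_0$. By (7), $\Delta_{k_0}$ is sparse. Using $\Lambda+T(\Delta_{k_0})$ as a competitor, and then monotonicity, we get

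$$\|R(\Delta_k)\|_F^2\le\|W\|_F^2+O(\omega^2),\qquad k\ge k_0.\tag{8}$$

We claim that $\|\Lambda+\Delta-L\|\ge\rho/2$. If $\rho$ is attained at a positive entry, then $\Delta$ has $m+1$ entries at least $\rho$. By Lemma 4.1(b), the $(r+1)$-th eigenvalue of $\Lambda+\Delta$ is then at least $\rho/2$. If instead $\Delta_{ll}=-\rho$, take $x=(I-P_J)e_l$, with $J$ the support of $T$. Then

$$x^\top(\Lambda+\Delta-L)x\le x^\top(\Delta-T)x\le-\rho/2,$$

and the claim is proved.

Finally, $R=W+(\Lambda+\Delta-L)$, and $W$ is orthogonal to diagonal matrices. The claim and the last inequality in (7) give

$$\|R\|_F^2\ge\|W\|_F^2-8r\|W\|(\rho+\|W\|)+\rho^2/4.$$

Comparison with (8) yields $\rho=O(\omega)$. $\square$

The central step is the computation of the drift. To the precision we need, it depends neither on the loadings nor on the other entries of $\Delta$.

**Lemma 4.5.** *There is a constant $C_0$ such that, if $\Delta$ is sparse and $t:=\Delta_{jj}\ge C_0\omega$, then*

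$$R(\Delta)_{jj}\le\frac{\mu_1(j)}{t^2}+\frac{2\mu_2(j)-\mu_0(j)^2}{t^3}+O\Big(\frac{\omega^3\varepsilon^2}{t^2}+\frac{\omega^5}{t^4}\Big).\tag{9}$$

*Equality holds if $\Delta$ has $m$ entries at least $C_0\omega$.*

*Proof.* Take $\lambda_0=C\omega\ge\|W\|+\|\Delta-T(\Delta)\|_1$. At most $m$ entries of $\Delta$ exceed $\lambda_0$. So for some $\lambda=1000^l\lambda_0$, with $0\le l\le m$, no entry lies in $(\lambda,1000\lambda]$. Let $J$ index the entries above $1000\lambda$, and choose $C_0\omega>1000^{m+1}\lambda_0$, so that $j\in J$. The part $Y$ of $\Delta$ outside $J$ satisfies $\|Y\|\le\lambda$ and $\|Y\|_1=O(\omega)$.

By Lemma 4.1(b), $M$ has $q+|J|$ eigenvalues at least $498\lambda$, and the others lie in $[-2\lambda,2\lambda]$. Hence

$$R\preceq\frac1{2\pi\mathrm i}\oint_{|z|=20\lambda}z(z-M)^{-1}dz.\tag{10}$$

Indeed, the difference consists of the further positive spectral terms retained by the projection. There are none if $|J|=m$.

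Write $M=M_0+U\Theta U^\top$, where $M_0=W+Y+te_je_j^\top$ and $U$ is an orthonormal basis of the range of $P_{J\setminus\{j\}}$. By Lemma 4.1, $\Theta\succeq500\lambda I$ and $\|U^\top e_j\|=O(n^{-1/2})$. For $z$ on the contour, put

$$X=W_j+Y,\qquad v=(z-X)^{-1}w_j,\qquad\phi=(z-t-w_j^\top v)^{-1}.$$

Then $\|v\|\le1/18$ and $|\phi|\le2/t$. Block inversion gives

$$G:=(z-M_0)^{-1}=(z-X)^{-1}(I-e_je_j^\top)+\phi\,(e_j+v)(e_j+v)^\top .$$

Consequently $\|zU^\top GU-I\|\le1/9+1/25+o(1)$, while $\|z\Theta^{-1}\|\le1/25$. It follows that $\|(\Theta^{-1}-U^\top GU)^{-1}\|\le2|z|$. By the Woodbury identity,

$$[(z-M)^{-1}]_{jj}=\phi+O\big(\omega t^{-2}\|U^\top(e_j+v)\|^2\big).$$

Let $v_0=(z-W_j)^{-1}w_j=\sum_\ell z^{-\ell-1}W_j^\ell w_j$. By Lemma 4.2(a), $\|v_0\|_\infty+\|P_\emptyset v_0\|=O(\varepsilon)$. The range of $U$ is the sum of $\operatorname{range}\Lambda$ and a nearly orthogonal coordinate space, so $\|U^\top v_0\|=O(\varepsilon)$. Moreover,

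$$v-v_0=(z-X)^{-1}Yv_0,\qquad\|Yv_0\|\le\|Y\|_1\|v_0\|_\infty=O(\omega\varepsilon).$$

Thus $\|v-v_0\|=O(\varepsilon)$, and

$$w_j^\top(v-v_0)=v_0^\top Yv_0+(v-v_0)^\top Yv_0=O(\omega\varepsilon^2).$$

With $f(z):=w_j^\top v_0=\sum_\ell\mu_\ell(j)z^{-\ell-1}$, we conclude that

$$[(z-M)^{-1}]_{jj}=\frac1{z-t-f(z)}+O\Big(\frac{\omega\varepsilon^2}{t^2}\Big)=-\sum_{\ell\ge0}\frac{(z-f(z))^\ell}{t^{\ell+1}}+O\Big(\frac{\omega\varepsilon^2}{t^2}\Big).$$

The coefficient of $z^{-2}$ in $(z-f)^\ell$ is $0$, $-\mu_1$ and $\mu_0^2-2\mu_2$ for $\ell=0,1,2$, respectively. The terms with $\ell\ge3$ contribute $O(\omega^5/t^4)$ to (10). $\square$

We can now prove the main result. Put

$$k^\star:=\min\{N^2/n^2,\ N^{3/2}/n\},\qquad\beta:=2\bar\psi-\|\Psi\|.$$

**Proposition 4.1.** *Assume (A1)–(A3). There is a random set $\mathcal I^-\subseteq\mathcal I$, whose cardinality has law $\mathrm{Binomial}(m,p_n)$ up to $o(1)$ in total variation, with the following properties.*

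1. *W.h.p. $\mathcal I^-\subseteq\mathcal H$.*
2. *If $k_n=o(k^\star)$, then $\max_{1\le k\le k_n}\max_{i\in\mathcal I}d_k(i)\to0$ in probability.*
3. *If $m=1$ and $\beta\ge c$, then w.h.p. $\mathcal H=\mathcal I^-$. On the event $\mathcal I^-=\emptyset$, there is $k_1=O_P(k^\star)$ such that $\sup_{k\ge k_1}\|D_k-\Psi\|=O_P(\omega)$.*
4. *If $\beta\le-c$, then for every $m$, w.h.p. $\mathcal H=\mathcal I^-$. If also $N=o(n^2)$, then $\limsup_k|d_k(i)-2\bar\psi|\to0$ in probability for each $i\in\mathcal I$.*

*In particular, if $m=1$ and $|\beta|\ge c$, then $\Pr(\mathcal H\ne\emptyset)=p_n+o(1)$.*

*Proof.* By Lemmas 4.3 and 4.4, $[\Delta_k]_{ii}=\psi_i+o(1)$ for $i\in\mathcal I$ and $1\le k\le k_0$. From $k_0$ on, the iterates are sparse and the steps are $O(\omega)$.

Let $\tau:=\omega(\omega+\varepsilon)^{-1/2}$, so that $\omega\ll\tau\ll1$. Insert Lemma 4.2 into (9). For $i\in\mathcal I$ and $t=\Delta_{ii}\ge\tau$,

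$$R_{ii}\le\frac{\kappa_i}{t^3}\big[h_i(t)+o(1+\theta t)\big],\qquad h_i(t):=(1+\theta\xi_i)t+2\bar\psi-\psi_i.\tag{11}$$

For every $j$ with $t=\Delta_{jj}\in[C_0\omega,2\tau]$,

$$R_{jj}\le\frac{\kappa_j}{t^3}\big[2\bar\psi-\psi_j+o(1)+O(\omega/t)\big].\tag{12}$$

Both are equalities when $m$ entries are at least $C_0\omega$, and hence always when $m=1$. Observe that

$$h_i(\psi_i)=\theta\psi_i(\xi_i+\zeta_i),\qquad\zeta_i:=\sqrt{2/N}\;s_1/\psi_i.$$

Define $\mathcal I^-:=\{i\in\mathcal I:\xi_i<-\zeta_i\}$. Since $\psi_i=\|\Psi\|-o(1)$ on $\mathcal I$, its cardinality has the stated law.

We may assume that $|\xi_i|\le1/\delta$ and $|h_i(\psi_i)|\ge\delta(1+\theta)$ for all $i\in\mathcal I$, at the cost of a limiting probability that vanishes with $\delta$. Indeed, along subsequences with $\theta\to0$ we have $h_i(\psi_i)=2\bar\psi+o_P(1)$. When $\theta$ is bounded below, we use the continuity of the Gaussian law. Constants may now depend on $\delta$. There is $\delta'>0$ such that $h_i$ keeps its sign, and has modulus at least $\delta(1+\theta)/2$, for $|t-\psi_i|\le\delta'$.

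*Claim 1.* For $i\in\mathcal I^-$, (11) bounds $R_{ii}$ on this interval by a negative number independent of $k$. By (4), $[\Delta_k]_{ii}$ reaches $\hat\Psi_{ii}$ in finitely many steps and stays there.

*Claim 2.* While all entries in $\mathcal I$ exceed $\|\Psi\|/2$, equality holds in (11). Each of them then moves by $O(\omega^4(1+\theta))=O(1/k^\star)$ per step.

*Claim 3.* If $\mathcal I^-=\mathcal I$, the other entries remain $O(\omega)$ by sparsity, so $\mathcal H=\mathcal I$. Otherwise $h_i(0)\ge c$ and $h_i(\psi_i)\ge\delta(1+\theta)$. Since $h_i$ is affine, $h_i(t)\ge c(1+\theta t)$ on $[0,\psi_i+\delta']$. By (11), $t$ decreases by at least $c/k^\star$ per step until it is below $\tau$.

By (12), for a large constant $C_1$, *any* entry in $[C_1\omega,2\tau]$ decreases by at least $c\omega^4/\tau^3$ at the next step. After a further $O(\tau^4/\omega^4)=O(k^\star)$ steps, all entries are therefore $O(\omega)$. They remain so, because an entry can increase only from below $C_1\omega$, and then only by $O(\omega)$.

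*Claim 4.* For $i\in\mathcal I$, (12) gives $R_{ii}<0$ when $t\in[\tau,2\tau]$. Since the steps are $o(\tau)$, the entries in $\mathcal I$ never fall below $\tau$. Thus (11) is always an equality, and all other entries are $O(\omega)$. If $i\in\mathcal I\setminus\mathcal I^-$, its entry eventually stays below $\psi_i-\delta'+O(\omega)$, so $i\notin\mathcal H$.

If $N=o(n^2)$, then $\theta\to0$ and the bracket in (11) is $t-(\psi_i-2\bar\psi)+o(1)$. Hence $t$ eventually stays within $o(1)$ of $\psi_i-2\bar\psi$. $\square$

**Remark 2.** The leading term $\mu_1(i)=\sum_{a,b}W_{ia}W_{ab}W_{bi}$ is a sum over the triangles through $i$, with fluctuations of order $n/N^{3/2}$. Its mean and the quartic term push $d_k(i)$ away from zero with a combined force of order $n^2/N^2$. The two balance at $N\asymp n^2$, and for larger samples the random sign prevails.

**Remark 3.** Claim 4 exhibits a failure that no Heywood case signals. If $n\ll N\ll n^2$, a variance in $\mathcal I$ exceeding $2\bar\psi$ by a fixed margin is estimated as $2\bar\psi$, whatever its true value.

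### 4.1 Application to two initializations

For $m=1$, the principal component initialization $D_0=0$ satisfies (A3) whenever the largest $\psi_j$ exceeds the others by a fixed margin.

For a random initialization, let the $\psi_j$ be uniform on $[a,b]$, with $0<a<b$, and the $d_0(j)$ uniform on $[0,1]$, all independent. The variables $x_j=b-\psi_j+d_0(j)$ have density proportional to $x$ near zero. Hence their order statistics satisfy $x_{(m)}\asymp n^{-1/2}$ and $g=x_{(m+1)}-x_{(m)}\asymp n^{-1/2}$ in probability. Since $\mathbb E(1/x_j)<\infty$,

$$\sum_{j\notin\mathcal I}\frac1{g_j}\le\frac{\#\{j:x_j\le2x_{(m)}\}}{g}+\sum_j\frac2{x_j}=O_P(n).$$

So (A3) holds in probability when $N\gg n^{3/2}$, which suffices by conditioning and passing to subsequences. Also $\beta\ge b/3-o_P(1)$, so formula (1) applies throughout the transition.

For illustration, when $\operatorname{tr}\Psi/\|\Psi\|=30$, formula (1) gives $0.001$, $0.09$, $0.34$ and $0.45$ for $N=200$, $10^3$, $10^4$ and $10^5$. These are values of the asymptotic formula, not simulation results.

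## 5 An Interpretation in Terms of Local Minima

The Heywood cases found above correspond to local minima of (2), and for large samples there are many of them.

**Proposition 5.1.** *Assume (A1), (A2) and $m=1$. Call $j$ improper if (2) has a local minimizer in which $D_{jj}$ is the only zero diagonal entry of $D$. The expected number of improper indices is at least*

$$\sum_{j=1}^n\Phi\big(-\sqrt{2/N}\,\operatorname{tr}\Psi/\psi_j\big)-o(n).$$

*For $N\gg n^2$ this is $n/2-o(n)$.*

*Proof.* Fix any sequence $j=j_n$, take $\mathcal I=\{j\}$, and consider the compact set of diagonal matrices

$$\mathcal B=\{\Delta\preceq\hat\Psi:\ \|\Delta-\hat\Psi_{jj}e_je_j^\top\|\le\tau\}.$$

Lemma 4.4 and the proof of Claim 1 apply simultaneously to all trajectories with $\Delta_1\in\mathcal B$. Start from a minimizer of $\|R(\Delta)\|_F$ on $\mathcal B$. With probability at least $\Phi(-\zeta_j)-o(1)$, the trajectory reaches a point with $\Delta_{jj}=\hat\Psi_{jj}$ and all other entries $O(\omega)$.

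By monotonicity this point also minimizes $\|R\|_F$ on $\mathcal B$. It is interior to $\mathcal B$ relative to the feasible set. Since $\|R(\Delta)\|_F^2$ is the cost minimized over $L$, it gives a local minimizer of (2). The sequence $j_n$ was arbitrary, so the error is uniform in $j$ and we may sum. $\square$

These minima can be avoided by starting from overestimates of the variances, as in the diagonal deletion initialization of [16].

**Proposition 5.2.** *Assume (A1), (A2), $m=1$, $\beta\ge c$ and $N=O(n^3)$. If $D_0=\operatorname{dg}\hat\Sigma$, then w.h.p. $\sup_{k\ge1}\|D_k-\Psi\|=O(\sqrt{n/N})$. In particular, $\mathcal H=\emptyset$.*

*Proof.* Here $\Delta_0=-\operatorname{dg}\Lambda\preceq0$, so $\nu_{q+1}\le\|W\|$. By (6), $\|\Delta_1\|=O(\omega+1/n)=O(\omega)$. By Lemma 3.1 the same bound holds for $\Delta_2$. Lemma 4.4 applies, and (12) keeps all entries $O(\omega)$, as in the proof of Claim 3. $\square$

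## 6 Conclusions

We have described the alternating minimization algorithm of [1] when the prescribed rank is too large. With one superfluous factor in large dimension, the probability of a Heywood case is given by (1) and rises to $1/2$ with the sample size. The time scale of the iteration grows as well. Under the conditions of Proposition 5.2, a deterministic initialization removes the Heywood cases.

In three situations we have proved only a lower bound on the probability: fixed $n$, the borderline $\beta\to0$, and $m\ge2$ with $\beta>0$. Whether the binomial law is exact in the last case remains open.

## References

[1] V. Ciccone, A. Ferrante, and M. Zorzi. An alternating minimization algorithm for Factor Analysis. arXiv:1806.04433, 2018.

[2] A. W. Cooperman and N. G. Waller. Heywood you go away! Examining causes, effects, and treatments for Heywood cases in exploratory factor analysis. *Psychological Methods*, 27(2):156–176, 2022.

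[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

[4] M. Drton. Likelihood ratio tests and singularities. *The Annals of Statistics*, 37(2):979–1012, 2009.

[5] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31(1):53–98, 1979.

[6] S. Frühwirth-Schnatter, D. Hosszejni, and H. F. Lopes. When it counts: Econometric identification of the basic factor model based on GLT structures. arXiv:2301.06354, 2023.

[7] H. H. Harman and Y. Fukuda. Resolution of the Heywood case in the minres solution. *Psychometrika*, 31(4):563–571, 1966.

[8] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[9] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

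[10] C. Li and A. Shkolnik. On minimum trace factor analysis: An old song sung to a new tune. arXiv:2402.02459, 2024.

[11] Y. Liao, X. Tong, W. Wang, and D. Xiu. Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448, 2026.

[12] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

[13] Y. Tumura and M. Sato. On the identification in factor analysis. *TRU Mathematics*, 16:121–131, 1980.

[14] O. P. van Driel. On various causes of improper solutions in maximum likelihood factor analysis. *Psychometrika*, 43(2):225–243, 1978.

[15] K. Yeon and M. Anitescu. Beyond low rank: Fast low-rank + diagonal decomposition with a spectral approach. arXiv:2512.17120, 2025.

[16] A. R. Zhang, T. T. Cai, and Y. Wu. Heteroskedastic PCA: Algorithm, optimality, and applications. *The Annals of Statistics*, 50(1):53–80, 2022.
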